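# Two Spare Symbols Suffice: Write-Efficient Markovization in Holonomy-Cover Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a holonomy-cover decision process with $n$ stable classes, exact class tracking needs exactly $n$ memory symbols. We ask how often that memory must be rewritten. Let $w_M$ be the least long-run write rate of an exact tracker with $M$ symbols along a Markov visible path. We prove that $w_{n+2}\le Cn^7\,w_M\log M$ for every $M$. The bound does not depend on the number of observations or the mixing time, and the chain need not be reversible. Two spare symbols are necessary. With one, the rate can lose a further factor $\log(1/w_M)$, and with none it can be of order $\sqrt{w_M}$. We give matching upper and lower bounds in all three cases for every fixed $n$, and show that the factor $\log M$ cannot be improved. For reversible chains, a semidefinite program determines $w_{n+2}$ within a factor depending only on $n$. No such approximation is possible for the minimal memory under the Unique Games Conjecture, already when $n=2$.

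## 1 Introduction

A partially observed agent recovers a Markov state by updating a memory. The usual measure of that memory is its size. A second cost is the frequency with which its content changes. This cost matters when writes are expensive, or when each change must be sent to an actuator that otherwise sees only the current observation.

We study the write frequency in the holonomy-cover decision processes (HCDPs) of Zhang et al. (2026). There, each visible transition permutes a hidden layer, and the observation together with the *stable class* of the layer is a Markov state. Zhang et al. show that $n$ symbols are necessary and sufficient to track $n$ classes, because each observation may interpret the symbols in its own way. The same freedom can save writes: the symbol may stay fixed while its meaning changes. Nontrivial holonomy around loops prevents it from staying fixed forever.

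The smallest memory can be a poor choice. Consider random walk on a cycle of length $L$, with two classes that are swapped on one edge. The observation–class pair walks on a cycle of length $2L$, and each symbol is valid on half of its points. Two half-circles meet without overlap, so the tracker writes whenever the walk crosses a junction, at rate $1/L$. Three evenly spaced half-circles overlap, and the rate falls to order $1/L^2$. How many spare symbols does a general HCDP need before further symbols stop giving large gains? We show that the answer is two.

Earlier work treats neighboring questions. Zhang et al. (2026) and Kutay et al. (2026) measure memory by its size, and Zhang and Li (2026) describe which cosets sequence models learn to track. Jayaram et al. (2024) count state changes for particular streaming problems. Hysteresis is a classical remedy for rapid switching (Morse et al. 1992). With exactly $n$ symbols, minimizing writes is a synchronization problem, and square-root losses are familiar in rounding such problems (Goemans and Williamson 1995; Charikar et al. 2006; Bandeira et al. 2013). Our bound for $n$ symbols is of this known type. The new results concern larger alphabets. Appendix A compares the guarantees and credits the techniques we borrow.

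The proof turns any tracker into random real labels that move slowly along the trajectory (Lemma 3.3). With $k$ spare symbols, we assign symbols to classes so that the assignment is robust unless $k+1$ independent near-ties occur among the labels (Lemma 4.2). Put $\delta=w_M\log M$. For fixed $n$, movements of size $r$ then cause writes at a rate of order at most $\min(1,\delta/r^2)\,r^{k+1}$. Summing over dyadic $r$ gives three regimes.

The contributions are as follows.

- We bound the write rates with $n$, $n+1$ and $n+2$ symbols by $\sqrt\delta$, $\delta\log(2+1/\delta)$ and $\delta$, up to factors polynomial in $n$ (Theorem 4.4).
- We show that all three orders are attained for every $n\ge2$. In particular, a topological obstruction makes one spare symbol insufficient (Section 5).
- For reversible chains, we construct a near-optimal tracker with two spare symbols by semidefinite programming (Corollary 4.5).

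## 2 Preliminaries

This section fixes the process to be tracked and the cost of tracking it.

Let $(\mathcal O,E)$ be a finite, strongly connected directed multigraph. At observation $o_t$, the next edge $e_t$ is drawn from a fixed law of full support on the outgoing edges. Each edge carries a permutation $\tau_e$ of $[n]$, where $n\ge2$, and the class evolves by $c_{t+1}=\tau_{e_t}(c_t)$.

This is the stable quotient of a strongly connected HCDP when the behavior policy depends only on the observation, or when actions affect only rewards. Indeed, quotient transports are induced by permutations and are therefore surjective. Strong connectivity then makes all class sets equal in size and all transports bijective. Conversely, every such system is a stable quotient once the rewards distinguish the classes.

Write $x_t=(o_t,c_t)\in\mathcal S=\mathcal O\times[n]$, and let $P$ be the transition operator of this chain. We start it from the stationary law $\mu$ in which $o_0$ is stationary and $c_0$ is independent and uniform.

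**Definition 2.1 (Tracker and write rate).** An *$M$-symbol tracker* consists of decoders $d_o:[M]\to[n]$, an initial symbol $m_0$ determined by $x_0$, and an update $m_{t+1}=U(m_t,e_t)$, such that $d_{o_t}(m_t)=c_t$ at all times. Its *write rate* is
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(m_{t+1}\ne m_t).$$
For $M\ge n$, let $w_M$ be the least write rate of an $M$-symbol tracker.

The limit exists because $(x_t,m_t)$ is a finite Markov chain. Below, $C$ denotes absolute constants, and $c_n,C_n$ denote positive constants depending only on $n$. Logarithms are natural. For a matrix, $\|\cdot\|$ is the largest absolute value of an entry.

## 3 Slow labels from an arbitrary tracker

This section extracts from a tracker an object that no longer refers to its alphabet. Lemma 3.1 attaches a potential to each symbol. Lemma 3.3 compresses the $M$ potentials into one random function at a cost of $\log M$.

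**Lemma 3.1 (Symbol potentials).** For every $M\ge n$ there are functions $h_1,\dots,h_M,\rho:\mathcal S\to[0,1]$ such that:

1. $\max_m h_m(x)=1$ for every $x$;
2. for each $o$ and $m$, at most one class $c$ has $h_m(o,c)>0$;
3. $Ph_m\ge h_m-\rho$ for every $m$, and $\mathbb E_\mu\rho\le w_M$.

Consequently,
$$\mathbb E\big(h_m(x_1)-h_m(x_0)\big)^2\le2\,\mathbb E_\mu[h_m\rho]\le2w_M.\tag{1}$$

The value $h_m(x)$ measures how much of a write is saved by already holding $m$ at $x$.

For a real sequence $(a_t)$, the step $t\to t+1$ *completes a crossing* of $[\alpha,\beta]$ if $a_{t+1}$ lies in one of $(-\infty,\alpha]$ and $[\beta,\infty)$, and the most recent earlier term outside $(\alpha,\beta)$ lies in the other. Call $t$ an *$r$-mark* if this happens for some interval $[jr,(j+1)r]$ with $j\in\mathbb Z$. Every interval of length $2r$ contains one of these intervals. Hence
$$s<u,\quad |a_u-a_s|\ge2r\quad\Longrightarrow\quad[s,u)\text{ contains an $r$-mark}.\tag{2}$$

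**Definition 3.2 (Slow label).** A random function $f:\mathcal S\to\mathbb R$, independent of the trajectory, is a *$\delta$-slow label* if:

- for each $o$, the values $f(o,1),\dots,f(o,n)$ are independent and have densities at most $1$;
- for all $t$ and $r>0$, the probability that $t$ is an $r$-mark of $(f(x_s))_{s\ge0}$ is at most $\delta/r^2$.

**Lemma 3.3 (Compression to one label).** For every $M\ge n$ there is a $(Cw_M\log M)$-slow label.

## 4 Tracking with spare symbols

This section turns slow labels back into a tracker. Lemma 4.1 uses one spare symbol to deform any assignment into a prescribed one, and Lemma 4.2 applies it once per spare symbol. Proposition 4.3 counts the resulting writes. Theorem 4.4 and Corollary 4.5 follow from two different sources of slow labels.

Let $\mathcal X_K$ be the set of matrices in $[0,1]^{n\times K}$ in which every row contains a $1$ and every column has at most one positive entry. Rows are classes and columns are symbols. A positive entry means that the class owns the symbol. We regard $\mathcal X_K$ as a subset of $\mathcal X_{K+1}$ by appending a zero column. For an ordering $\lambda=(\lambda_1,\dots,\lambda_n)$ of the rows, let $I_\lambda$ have ones at the positions $(\lambda_j,j)$ and zeros elsewhere.

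**Lemma 4.1 (Contraction through a spare symbol).** For $K\ge n$ there are maps $H_\lambda:\mathcal X_K\times[0,1]\to\mathcal X_{K+1}$ with $H_\lambda(u,0)=u$, $H_\lambda(u,1)=I_\lambda$ and
$$\|H_\lambda(u,z)-H_\lambda(u',z')\|\le\|u-u'\|+6n|z-z'|.$$
Relabeling the rows in both $u$ and $\lambda$ relabels the rows of $H_\lambda(u,z)$ in the same way.

Let $Y$ be a real matrix with $n$ rows and columns $0,\dots,k$, with no ties within a column. Let $g_i(Y)$ be the smallest gap between two entries of column $i$, and put $g(Y)=\max_i g_i(Y)$.

**Lemma 4.2 (Robust assignment).** For $k\in\{0,1,2\}$ there is a map $Y\mapsto F(Y)\in\mathcal X_{n+k}$ that commutes with row permutations and satisfies
$$\|Y-Y'\|\le\frac{g(Y)}{200n}\quad\Longrightarrow\quad\|F(Y)-F(Y')\|<1.$$

Thus one well-separated column gives every class a symbol that it keeps under small perturbations.

**Proposition 4.3 (Rounding slow labels).** If a $\delta$-slow label exists, then
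$$w_n\le Cn^4\sqrt\delta,\qquad w_{n+1}\le Cn^7\,\delta\log(2+1/\delta),\qquad w_{n+2}\le Cn^7\,\delta.\tag{3}$$
All three right sides are read as zero when $\delta=0$.

**Theorem 4.4 (Two spare symbols suffice).** For every process of Section 2 and every $M\ge n$, the bounds (3) hold with $\delta=w_M\log M$. In particular, for $M\ge n+2$,
$$w_M\le w_{n+2}\le Cn^7\,w_M\log M.$$

The proof uses only that the $M$-symbol tracker chooses its symbols without seeing the future. The upper bound therefore also holds against randomized update rules that read the entire history.

For the next result, let $\varepsilon$ be the minimum of $\mathbb E\|v(x_1)-v(x_0)\|_2^2$ over all maps $v$ from $\mathcal S$ to a Euclidean space such that $v(o,1),\dots,v(o,n)$ are orthonormal for each $o$. This is a semidefinite program in the Gram matrix of $v$.

**Corollary 4.5 (Semidefinite characterization).** If $P$ is reversible with respect to $\mu$, then
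$$\frac{\varepsilon}{2(n+2)}\le w_{n+2}\le Cn^7\varepsilon.$$
Any feasible $v$ can be rounded in randomized polynomial time to an $(n+2)$-symbol tracker whose expected write rate is at most $Cn^7$ times the objective value of $v$.

Reversibility holds for random walk on a weighted undirected graph whose opposite edges carry inverse transports. With two classes, the corollary approximates $w_4$ within an absolute constant. By contrast, a two-symbol tracker is a choice of one bit per observation, so $w_2$ is the least weight of violated constraints in a system of two-variable parity equations. Under the Unique Games Conjecture, approximating this within any constant factor is NP-hard (Khot 2002).

## 5 Barriers to fewer writes

This section shows that Theorem 4.4 is sharp for each $n\ge2$. Proposition 5.1 treats the minimal memory, and Theorem 5.2 treats one spare symbol. Proposition 5.3 shows that the factor $\log M$ is needed. Proposition 5.4 shows why the law of the visible path must not depend on the class.

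**Proposition 5.1 (Square-root barrier).** Let $L\ge n$ be a multiple of $4$. For simple random walk on a cycle of length $L$ whose holonomy is an $n$-cycle,
$$w_n\ge\frac1{2L},\qquad w_{n+2}\ge\frac n{18L^2},\qquad w_{2n}\le\frac{16}{L^2}.$$

Thus $w_n\ge\sqrt{w_{2n}}/8$. The example also shows that the factor $n^7$ in Theorem 4.4 cannot be replaced by $o(n/\log n)$.

**Theorem 5.2 (Vortex barrier).** For every sufficiently large multiple $L$ of $8$, there is a reversible process with $L^2$ observations and $n$ classes for which
$$w_{n+1}\ge c_n\frac{\log L}{L^2},\qquad w_{n+2}\le\frac{C_n}{L^2}.$$

Hence $w_{n+1}\ge c_nw_{n+2}\log(1/w_{n+2})$, and the ratio $w_{n+1}/w_{n+2}$ is unbounded. The visible graph is a grid on the Klein bottle. Every tracker with one spare symbol defines a circle-valued field on a double cover of this grid, and the holonomy forces that field to have a vortex.

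**Proposition 5.3 (Logarithmic gain from large alphabets).** For infinitely many $M$ there is a reversible process with $w_M\le C_n/\log M$ and $w_{n+2}\ge c_n$.

**Proposition 5.4 (Class-dependent steering).** For every $M\ge3$ there are a two-class HCDP and a stationary class-dependent policy under which $M$ symbols track the class without writes, while every tracker with fewer symbols has positive write rate.

## 6 Conclusion

The smallest exact memory of an HCDP can require far more writes than a slightly larger one. Along a Markov visible path, the first spare symbol reduces a square-root loss to a logarithmic loss, and the second removes that logarithm. For fixed $n$, passing from $n+2$ to $M$ symbols gains at most a factor of order $\log M$. The optimal dependence on $n$ remains open: our bounds place it between $n/\log n$ and $n^7$.

## Appendix A. Positioning relative to prior work

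| Approach | Quantity controlled | Guarantee |
|---|---|---|
| Stable quotients | Number of symbols | Exactly $n$, with no bound on writes |
| Streaming with few state changes | Writes and space | Bounds for particular statistics |
| Spectral and semidefinite rounding | Edges violated by a fixed labeling | Square root of a relaxation value |
| This paper | Writes of an exact tracker | Linear comparison with every alphabet using $n+2$ symbols, and impossibility with $n+1$ |

Several ideas in the proofs come from elsewhere.

- Lemma 3.3 combines Doob's upcrossing argument with a randomly perturbed maximum. Such perturbations are used for lazy online decisions (Kalai and Vempala 2005) and max-stable sketches (Andoni 2017).
- The space $\mathcal X_K$ is a model of the graph-coloring complex $\mathrm{Hom}(K_n,K_K)$, which has the homotopy type of a wedge of spheres of dimension $K-n$ (Babson and Kozlov 2006). It is therefore simply connected from $K=n+2$ onward. We do not use that theorem, since we need the quantitative Lemma 4.1.
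- Averaging over the position of a singular set follows the projection method for Sobolev maps (Hardt and Lin 1987).
- The rectangle growth in Theorem 5.2 is a discrete form of the ball construction of Sandier (1998) and Jerrard (1999).

## Appendix B. Proofs

The proofs appear in the order of the statements. They share two observations.

**Stationary marks.** For a stationary sequence, the probability that $t$ is an $r$-mark is nondecreasing in $t$, because prepending a term cannot destroy a completed crossing. To verify the second condition of Definition 3.2, it therefore suffices to bound the long-run rate of marks.

**Charts.** A *chart* is a set of observations whose classes can be relabeled so that every edge within the set carries the identity. Suppose there are $K$ charts, and each observation $o$ is assigned a chart containing it whose expected exit time from $o$ is at least $\ell$. Then
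$$w_{Kn}\le1/\ell.\tag{4}$$
To see this, store a chart and the class in its labeling. On leaving the chart, switch to the one assigned to the new observation. Each time between switches has conditional mean at least $\ell$.

### B.1 Proof of Lemma 3.1

Fix the decoders of an optimal tracker and put $S_m=\{(o,d_o(m)):o\in\mathcal O\}$. These sets cover $\mathcal S$, since $\mu$ has full support.

For $\gamma\in(0,1)$ and $x\in S_m$, let $V_m(x)$ be the minimum of
$$\mathbb E_x\sum_{t\ge1}\gamma^t\,\mathbf 1\{m_t\ne m_{t-1}\}$$
over all causal choices of symbols with $m_0=m$ and $x_t\in S_{m_t}$. Put $V_m=\infty$ outside $S_m$, and let $V=\min_mV_m$. On $S_m$, the Bellman equation is
$$V_m=\gamma P\min(V_m,1+V).$$
Define
$$h_m=(1+V-V_m)_+,\qquad\rho=1-\gamma+V-\gamma PV.$$
Then $0\le h_m\le1$, and properties 1 and 2 hold. Since $\min(V_m,1+V)=1+V-h_m$, the Bellman equation gives
$$h_m=\rho+\gamma Ph_m\quad\text{wherever }h_m>0.$$
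Choosing $m$ with $h_m(x)=1$ shows that $0\le\rho(x)\le1$. It follows that $h_m\le\rho+Ph_m$ everywhere.

By stationarity, $\mathbb E_\mu\rho=(1-\gamma)(1+\mathbb E_\mu V)$. The value $\mathbb E_\mu V$ is at most the discounted write count of the optimal tracker. Hence $\limsup_{\gamma\to1}\mathbb E_\mu\rho\le w_M$. A subsequential limit of $(h,\rho)$ as $\gamma\to1$ has all three properties.

Finally, stationarity shows that the left side of (1) equals $2\mathbb E_\mu[h_m(h_m-Ph_m)]$. Property 3 gives (1). ∎

### B.2 Proof of Lemma 3.3

Take the potentials of Lemma 3.1 and put $q=2+\log M$. Let $\xi_1,\dots,\xi_M$ be independent, with $\mathbb P(\xi_m\le s)=\exp(-s^{-q})$ for $s>0$. Define
$$A=\max_m\xi_mh_m,\qquad Q=\Big(\sum_mh_m^q\Big)^{1/q},\qquad B=q(A-Q),\qquad f=18\arctan B.$$
We have $1\le Q\le M^{1/q}\le3$. Multiplying distribution functions shows that $A(x)$ has the law of $Q(x)\xi_1$. Similarly, $\xi^*=\max_m\xi_m$ has the law of $M^{1/q}\xi_1$, so $\mathbb E\xi^*\le3\,\Gamma(1-1/q)\le6$.

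*Independence and density.* By property 2, different classes over one observation depend on disjoint sets of the $\xi_m$. Their labels are therefore independent.

The density of $q(\xi_1-1)$ at $z>-q$ is $y^{1+1/q}\exp(-y)$, where $y=(1+z/q)^{-q}$.

- If $z\ge0$, this is at most $y\le(1+z/2)^{-2}$.
- If $z<0$, then $y\ge\exp|z|\ge1+z^2$, and the density is at most $y^2\exp(-y)\le6/y$.

In both cases the density is at most $6/(1+z^2)$. Multiplying the variable by $Q(x)\in[1,3]$ shows that $B(x)$ has density at most $18/(1+z^2)$. Thus $f(x)$ has density at most $1$.

*Drift.* Fix $\xi$. Both $A$ and $Q$ are monotone norms of the vector $(h_m)_m$. Jensen's inequality and $h_m\le Ph_m+\rho$ give
$$PA\ge A-\xi^*\rho,\qquad PQ\ge Q-3\rho.$$
The functions $PA-A$ and $PQ-Q$ have $\mu$-mean zero, so the mean absolute value of each is twice the mean of its negative part. Therefore
$$D:=\mathbb E_\mu|PB-B|\le2q(\xi^*+3)w_M,\qquad\mathbb E_\xi D\le18qw_M.$$

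*Crossings.* Keep $\xi$ fixed and take $\alpha<\beta$. Let $J_t=1$ if the most recent of $B(x_0),\dots,B(x_t)$ outside $(\alpha,\beta)$ exists and is at most $\alpha$. Otherwise let $J_t=0$. If $U_T$ counts the upward crossings completed by time $T$, then
$$\sum_{t<T}J_t\big(B(x_{t+1})-B(x_t)\big)\ge(\beta-\alpha)U_T-(\max B-\min B).$$
The left side has expectation at most $TD$. Upward and downward crossings alternate, so the total crossing rate is at most $2D/(\beta-\alpha)$.

A crossing of an interval of length $r$ by $f$ is a crossing of an interval of length at least $r/18$ by $B$. At most $18\pi/r$ grid intervals lie within $(-9\pi,9\pi)$, and no others can be crossed. The rate of $r$-marks is thus at most $CD/r^2$. Average over $\xi$ and use $q\le4\log M$. ∎

### B.3 Proof of Lemma 4.1

Write $*$ for column $K+1$. For $u\in\mathcal X_K$, a *pivot* at row $a$ and column $j\le K$ consists of six moves. Throughout, $u$ denotes the matrix before the pivot.

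1. Set entry $(a,*)$ to $1$.
2. Set the other entries of row $a$ to $0$.
3. For $c\ne a$ and $i\notin\{j,*\}$, set entry $(c,i)$ to $\max\{u_{ci},\min(u_{cj},u_{ai})\}$.
4. Set column $j$ to $0$.
5. Set entry $(a,j)$ to $1$.
6. Set entry $(a,*)$ to $0$.

Every intermediate matrix lies in $\mathcal X_{K+1}$. Only moves 3 and 4 need checking.

In move 3, column $i$ is unchanged if $u_{ai}=0$. If $u_{ai}>0$, move 2 emptied that column. It now becomes positive only in a row $c$ with $u_{cj}>0$, and there is at most one such row.

For move 4, suppose $u_{cj}=1$ with $c\ne a$. Then $u_{aj}=0$, so $u_{ai}=1$ for some $i\ne j$. Move 3 has already placed a $1$ at $(c,i)$.

Each move only raises entries or only lowers them. A matrix on the segment between two consecutive matrices thus keeps the ones of the smaller, and its support lies within that of the larger. So these segments also lie in $\mathcal X_{K+1}$. Every entry along them is a $1$-Lipschitz function of $u$.

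The pivot ends in $\mathcal X_K$, with $(a,j)$ the only nonzero entry of its row and of its column. The formula in move 3 shows that a later pivot in a different row and column preserves this property. Hence the pivots at $(\lambda_1,1),\dots,(\lambda_n,n)$ end at $I_\lambda$.

Let $H_\lambda(u,\cdot)$ traverse the resulting $6n$ segments, each in time $1/(6n)$. A composition of $1$-Lipschitz maps is $1$-Lipschitz, which gives the stated estimate. Every move commutes with relabeling rows. ∎

### B.4 Proof of Lemma 4.2

Let $\lambda^i$ order the rows by their entries in column $i$. Let $z_i$ be $3g_i/g-1$, truncated to $[0,1]$. Define
$$F_0=I_{\lambda^0},\qquad F_i=H_{\lambda^i}(F_{i-1},z_i)\quad(1\le i\le k),\qquad F=F_k.$$
This map commutes with row permutations.

Put $\eta=\|Y-Y'\|/g(Y)\le1/(200n)$, and use primes for quantities computed from $Y'$. Both $|g_i-g_i'|$ and $|g-g'|$ are at most $2\eta g$. Hence
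$$\Big|\frac{g_i}g-\frac{g_i'}{g'}\Big|\le\frac{|g_i-g_i'|}g+\frac{g_i'}{g'}\,\frac{|g-g'|}g\le4\eta,\qquad|z_i-z_i'|\le12\eta.$$
If $z_i$ or $z_i'$ is positive, then $g_i/g>1/3-4\eta>2\eta$. In that case column $i$ has the same order in $Y$ and $Y'$.

Choose $i_0$ with $g_{i_0}=g$. Then $z_{i_0}=z_{i_0}'=1$, so $F_{i_0}=F_{i_0}'$. At a later index $i$, either $z_i=z_i'=0$ and the distance between the two matrices is unchanged, or the two orders agree and Lemma 4.1 increases the distance by at most $72n\eta$. There are at most two later indices, and $144n\eta<1$. ∎

### B.5 Proof of Proposition 4.3

*The tracker.* Fix $k\in\{0,1,2\}$. Take independent copies $f_0,f_0',\dots,f_k,f_k'$ of the slow label, and set
$$Y(o)_{ci}=f_i(o,c)+f_i'(o,c).$$
Almost surely no column has ties. Let $d_o(j)$ be the row in which column $j$ of $F(Y(o))$ is positive, or $1$ if that column is zero.

After an edge $e$, the tracker computes the new class by applying $\tau_e$ to the previously decoded class. It keeps its symbol if that symbol still decodes correctly. Otherwise, and at time $0$, it selects the least $j$ with $F(Y(o_t))_{c_t,j}=1$. For almost every realization of the labels, this is an $(n+k)$-symbol tracker.

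*Charging writes to marks.* Let $\sigma_t=\tau_{e_{t-1}}\circ\cdots\circ\tau_{e_0}$, and define $(Y_t)_{ci}=Y(o_t)_{\sigma_t(c),i}$. Since $F$ commutes with row permutations,
$$F(Y_t)_{c_0,j}=F(Y(o_t))_{c_t,j}.$$
A *strand* is a sequence $f(o_t,\sigma_t(c))$, where $c\in[n]$ and $f$ is one of the at most six copies. Each entry of $Y_t$ is a sum of two strands.

Suppose that symbol $j$ is selected at time $s$ and next replaced at time $t$. Then $F(Y_s)_{c_0,j}=1$ and $F(Y_t)_{c_0,j}=0$. Choose $r\in2^{\mathbb Z}$ with
$$4r\le\frac{g(Y_s)}{200n}<8r.$$
Lemma 4.2 gives $\|Y_t-Y_s\|>4r$. Let $u\in(s,t]$ be the first time at which some strand differs by at least $2r$ from its value at time $s$. By (2), that strand has an $r$-mark $v\in[s,u)$. The choice of $u$ gives $\|Y_v-Y_s\|<4r$, and hence
$$g(Y_v)\le g(Y_s)+8r\le2000nr.\tag{5}$$
Charge the write to this mark. The intervals $[s,t)$ are disjoint, so distinct writes are charged to distinct times.

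*Counting charged marks.* Fix $v$, $r$ and one copy $f$. Condition on $f$ and on the visible path. This determines all marks of the strands of $f$.

Every entry of $Y_v$ still has a summand from an unconditioned copy, and all these summands are independent. The entries of $Y_v$ are therefore conditionally independent, with densities at most $1$. A given column has a gap of at most $\theta$ with probability at most $n^2\theta$. With $R=1/(2000n^3)$, the event $g(Y_v)\le2000nr$ in (5) thus has conditional probability at most $\min\{1,(r/R)^{k+1}\}$.

For uniform $c$, the process $(o_t,\sigma_t(c))$ is the stationary chain. The expected number of strands of $f$ with an $r$-mark at $v$ is consequently at most $n\min(1,\delta/r^2)$. So the write rate, averaged over the labels, is at most
$$6n\sum_{r\in2^{\mathbb Z}}\min(1,\delta/r^2)\,\min\{1,(r/R)^{k+1}\}.\tag{6}$$
Some realization of the labels does at least as well. It remains to bound the sum.

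- For $k=0$, it is at most $\sum_r\min(r,\delta/r)/R\le C\sqrt\delta/R$.
- For $k=1$, the ranges $r\le\sqrt\delta$ and $r>1$ contribute at most $C\delta/R^2$. Each of the $O(\log(2+1/\delta))$ remaining scales contributes at most $\delta/R^2$.
- For $k=2$, it is at most $\sum_{r\le R}\delta r/R^3+\sum_{r>R}\delta/r^2\le C\delta/R^2$.

Substituting in (6) gives (3). ∎

### B.6 Proof of Theorem 4.4

Apply Proposition 4.3 to the label of Lemma 3.3, and absorb its constant into $C$. For $M\ge n+2$, we have $w_M\le w_{n+2}$ because a tracker may leave symbols unused. ∎

### B.7 Proof of Corollary 4.5

Apply Lemma 3.1 with $M=n+2$, and put $v(x)=h(x)/\|h(x)\|_2$, where $h=(h_m)_m$. By property 2, these vectors are orthonormal over each observation. Since $\|h(x)\|_2\ge1$, the normalization is the projection onto the unit ball and does not increase distances. Summing (1) over $m$ gives $\varepsilon\le2(n+2)w_{n+2}$.

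For the other direction we use Dirichlet's principle (Lyons and Peres 2016, Chapter 2). For a finite stationary reversible chain, the long-run rate of passages from a set $A$ to a disjoint set $B$ is their effective conductance. This equals the minimum of $\frac12\mathbb E(\phi(x_1)-\phi(x_0))^2$ over functions $\phi$ equal to $0$ on $A$ and $1$ on $B$. For a reducible chain, apply this on each component.

Given a feasible $v$, let $f(x)=\langle G,v(x)\rangle$ for a standard Gaussian vector $G$. Over each observation, the values of $f$ are independent standard normals. Fix $G$, and let $\phi_j$ be $f/r-j$, truncated to $[0,1]$. Counting crossings in both directions, the rate of $r$-marks is at most
$$\sum_j\mathbb E\big(\phi_j(x_1)-\phi_j(x_0)\big)^2\le\frac{\mathbb E\big(f(x_1)-f(x_0)\big)^2}{r^2}.$$
The inequality holds because $\sum_j|\phi_j(x_1)-\phi_j(x_0)|=|f(x_1)-f(x_0)|/r$.

Averaging over $G$ shows that $f$ is $\delta$-slow, where $\delta$ is the objective value of $v$. The construction in B.5 now gives the required tracker. It uses six Gaussian vectors and $O(n)$ pivots per observation. ∎

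### B.8 Proof of Proposition 5.1

Use the two charts obtained by deleting one of two opposite vertices. Every observation is at distance at least $L/4$ from one of these vertices. The expected exit time from the corresponding chart is at least $L^2/16$, so (4) gives $w_{2n}\le16/L^2$.

The chain $x_t$ is simple random walk on a cycle of length $nL$. Take the potentials for $M=n+k$. At most $(n+k)L$ pairs $(x,m)$ have $h_m(x)>0$, and at least $nL$ have $h_m(x)=1$. If $\ell_m$ counts the states with $0<h_m<1$, it follows that $\sum_m\ell_m\le kL$.

At least $n$ potentials take both values $0$ and $1$. Each of these climbs from $0$ to $1$ along a path of at most $\ell_m+1$ edges, so its squared increments sum to at least $1/(\ell_m+1)$. By Cauchy–Schwarz,
$$\sum_m\mathbb E\big(h_m(x_1)-h_m(x_0)\big)^2\ge\frac1{nL}\cdot\frac{n^2}{kL+n}.$$
At each state, the other $n-1$ classes own at least $n-1$ symbols, so $\sum_mh_m\le k+1$. By (1), the left side is at most $2(k+1)w_{n+k}$. Therefore
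$$w_{n+k}\ge\frac n{2(k+1)L(kL+n)}.$$
Take $k=0$ and $k=2$. ∎

### B.9 Proof of Theorem 5.2

*The process.* Let $\Lambda$ be the group of maps
$$\gamma_{ij}(x,y)=\big(x+iL,\ (-1)^iy+jL\big),\qquad i,j\in\mathbb Z,$$
and let $\chi(\gamma_{ij})=(-1)^j$. This is a homomorphism. Every nonidentity element of $\Lambda$ moves every point by at least $L$ in the maximum norm.

The visible chain is simple random walk on $\mathbb Z^2/\Lambda$. Classes $1$ and $2$ are the two sheets of the double cover $\mathbb Z^2/\ker\chi$. All other classes are fixed by every edge.

*Upper bound.* Use as charts the squares of radius $L/4$ centered at points of $(L/8)\mathbb Z^2$. There are $64$ of them modulo $\Lambda$. Every point is within $L/16$ of a center, and the expected exit time from that square is at least $(L/8)^2$. By (4), $w_{64n}\le64/L^2$. Theorem 4.4 gives $w_{n+2}\le C_n/L^2$.

*A circle-valued field.* Take the potentials for $M=n+1$. For $z\in\mathbb Z^2$, list the classes over its observation with the sheet containing $z$ first, the other sheet second, and then $3,\dots,n$. The potentials form a matrix $u(z)\in\mathcal X_{n+1}$. In these labelings every grid edge carries the identity. The matrix $u(\gamma z)$ equals $u(z)$ if $\chi(\gamma)=1$, and has its first two rows exchanged otherwise.

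For $u\in\mathcal X_{n+1}$, let $\Delta_m(u)$ be the determinant obtained by deleting column $m$. Put
$$\psi(u)=\sum_{m=1}^{n+1}\Delta_m(u)\,(1,m)\in\mathbb R^2.$$
Choose in each row a column containing a $1$. Deleting the one unchosen column gives a determinant $\pm1$. That column has at most one positive entry, so at most one other determinant is nonzero. For $m\ne m'$, the vector $(1,m)$ is at distance at least $1/(n+2)$ from the line spanned by $(1,m')$. Hence $|\psi|\ge1/(n+2)$.

Since $\psi$ is polynomial, $\psi/|\psi|$ is $C_n$-Lipschitz on $\mathcal X_{n+1}$. The field $\phi(z)=\psi(u(z))/|\psi(u(z))|$ takes values in the unit circle and satisfies $\phi(\gamma z)=\chi(\gamma)\phi(z)$. Summing over the $2L^2$ grid edges modulo $\Lambda$, inequality (1) gives
$$\mathcal E:=\sum_{\{z,z'\}}|\phi(z)-\phi(z')|^2\le C_nL^2\,w_{n+1}.\tag{7}$$
We show that every circle-valued field with this symmetry has $\mathcal E\ge\log L$ when $L$ is large.

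*An odd number of vortices.* By continuity, we may assume that no neighboring values are antipodal. Let $\theta(z,z')\in(-\pi,\pi)$ be the angle from $\phi(z)$ to $\phi(z')$. It is antisymmetric and $\Lambda$-invariant.

The *degree* of a lattice rectangle is the sum of $\theta$ counterclockwise around its boundary, divided by $2\pi$. The degree is an integer, is additive over unit squares, and is preserved up to sign by $\Lambda$. Since $|\phi(z)-\phi(z')|\ge2|\theta(z,z')|/\pi$, Cauchy–Schwarz shows that a rectangle of nonzero degree and perimeter $p$ satisfies
$$\sum_{\text{boundary edges}}|\phi(z)-\phi(z')|^2\ge16/p.\tag{8}$$

Consider $[0,L]^2$, which contains one unit square from each $\Lambda$-orbit. The contributions of its top and bottom sides cancel. Let $\Theta$ be the sum of $\theta$ upward along its left side. Since $\phi(0,L)=-\phi(0,0)$, the number $\Theta$ is an odd multiple of $\pi$. Since $\phi(L,y)=\phi(0,-y)$, the upward sum along the right side is $-\Theta$. The degree is therefore $-\Theta/\pi$, which is odd.

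Call a unit square of odd degree a *vortex*, and let $N$ be the number of orbits of vortices. We have shown that $N$ is odd. Each edge borders two unit squares, so (8) gives $\mathcal E\ge2N$. We may thus assume $N\le\log L$.

*Growing rectangles.* We maintain a $\Lambda$-invariant family of closed lattice rectangles covering all vortices. Let $s$ be the total perimeter of a set of orbit representatives. Start with the vortices themselves, so that $s=4N$.

While $s<L$, no rectangle meets another member of its own orbit. If two rectangles meet, replace their two orbits by the orbit of their bounding rectangle. This lowers the number of orbits and does not increase $s$. After finitely many such merges, the rectangles are pairwise disjoint.

In a disjoint family, the representatives contain exactly $N$ vortices in total. One of them therefore has odd degree. Record its boundary, which contributes at least $16/s$ to $\mathcal E$ by (8). Then enlarge every rectangle in its orbit by one unit on each side, merge again, and repeat. Each round increases $s$ by at most $8$.

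After the enlargement, a recorded edge and all its $\Lambda$-images lie in interiors of rectangles, and they remain there. Boundaries are recorded only when the family is disjoint, so no edge orbit is recorded twice. Hence, for large $L$,
$$\mathcal E\ge\sum_{j\ge0:\ 4N+8j<L}\frac{16}{4N+8j}\ge2\log\frac L{4N}\ge\log L.$$
Together with (7), this proves the lower bound. ∎

### B.10 Proof of Proposition 5.3

Lubotzky et al. (1988) construct connected $6$-regular graphs on $N$ vertices, for infinitely many $N$, with girth at least $\frac23\log_5N$ and least adjacency eigenvalue at least $-2\sqrt5$. Take simple random walk on such a graph. Let every edge swap classes $1$ and $2$ and fix the others.

The ball of radius $\lfloor\text{girth}/2\rfloor-1$ about any vertex induces a tree, so it is a chart. With $M=nN$, (4) gives $w_M\le C_n/\log M$.

Now take the potentials for $n+2$ symbols and put $\phi_m(o)=h_m(o,1)-h_m(o,2)$. Properties 1 and 2 give $\sum_m\phi_m(o)^2\ge1$. Along an edge,
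$$\phi_m(o)+\phi_m(o')=\big[h_m(o,1)-h_m(o',2)\big]-\big[h_m(o,2)-h_m(o',1)\big].$$
Each bracket is, up to sign, an increment of $h_m$ along a lifted edge. The eigenvalue bound and (1) therefore give
$$2\Big(1-\frac{\sqrt5}3\Big)\mathbb E\phi_m(o_0)^2\le\mathbb E\big(\phi_m(o_0)+\phi_m(o_1)\big)^2\le4n\,w_{n+2}.$$
Summing over $m$ gives $w_{n+2}\ge1/(8n(n+2))$. ∎

### B.11 Proof of Proposition 5.4

Let the observations be the two-element subsets of $[M]$. The two classes over an observation are its two elements, and the rewards distinguish them. An action selects one element to keep. The other is replaced by a uniformly random element different from the kept one. The transport fixes the kept element and sends the discarded element to its replacement.

Start from a uniform observation–class pair, and use the policy that keeps the current class. As an element of $[M]$, the class never changes. So $M$ symbols track it without writes.

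Call a symbol *permanent for $a$* if it decodes to $a$ at every observation containing $a$. No symbol is permanent for two different elements $a$ and $b$, as the observation $\{a,b\}$ shows. With fewer than $M$ symbols, some $a$ therefore has no permanent symbol. The initial class is $a$ with probability $1/M$. On that event, each step forces a write with conditional probability at least $1/(M-1)$. ∎
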